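\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts, enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Electing the least popular of many candidates]{How often does ranked-choice voting elect the least popular of many candidates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McCune and Wilson computed, for three candidates, the probabilities that instant runoff voting (IRV) elects the Borda loser, the Bucklin loser, and the candidate with the most last-place votes. We determine how fast these probabilities decay as the number $m$ of candidates grows. As in their analytical work, ballots are complete, voters follow the impartial culture or impartial anonymous culture model, and the number of voters tends to infinity first. In both models the three probabilities are
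\[
m^{-4/(61-6\pi^2)+o(1)},\qquad m^{-1.6557\ldots+o(1)},\qquad (1+o(1))/m,
\]
where the second exponent is an explicit rational number. We also estimate the probability that the winner is among the $j$ weakest candidates, uniformly for $j\le m/2$. The proofs use an exact description, for every $m$, of the limiting impartial culture count by independent Brownian motions.
\end{abstract}

\keywords{ranked-choice voting, instant runoff voting, weak candidate, impartial culture, Brownian motion}

\maketitle

\section{Introduction}

This article asks how well instant runoff voting (IRV) avoids the least popular candidate when the field is large. IRV never elects the Condorcet loser, but McCune and Wilson \cite{MW} showed that it can elect candidates who are weakest in other natural senses. For three candidates, complete ballots, and an electorate tending to infinity, they obtained the probabilities in the first two numerical columns of Table \ref{table:summary}, under the impartial culture (IC) and impartial anonymous culture (IAC) models. They expected weak winners to become much rarer with four or more candidates, and left it open to quantify this.

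\begin{table}[h]
\centering
\begin{tabular}{l|cc|c}
The IRV winner & $m=3$, IC & $m=3$, IAC & $m\to\infty$, IC or IAC\\
\hline
is the Borda loser & 2.811\% & 1.78\% & $m^{-2.2441\ldots+o(1)}$\\
is the Bucklin loser & 7.178\% & 4.99\% & $m^{-1.6557\ldots+o(1)}$\\
has the most last places & 7.178\% & 6.38\% & $(1+o(1))/m$
\end{tabular}
\caption{Limiting probabilities with $m$ candidates. The values for $m=3$ are from \cite{MW}. The last column is proved here.}
\label{table:summary}
\end{table}

We keep their assumptions on the voters and let the number $m$ of candidates grow. Our main result, Proposition \ref{prop:main}, gives the last column of the table, with matching upper and lower bounds on the exponents. The Borda exponent is $4/(61-6\pi^2)$ and the Bucklin exponent is rational. The Bucklin and last-place probabilities, equal under IC for three candidates, have different orders for large $m$. At avoiding the candidate with the most last-place votes, IRV is asymptotically no better than drawing the winner by lot. The same proposition covers the probability that the winner is among the $j$ weakest candidates, for large $m$ and every $j\le m/2$.

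Three lines of earlier work are relevant. The first computes probabilities of undesirable outcomes in three-candidate elections. Examples are the geometric method of Saari and Tataru \cite{ST} and the study of Condorcet losers under scoring rules by Diss and Gehrlein \cite{DG}. The closest work is \cite{MW}, and we know of no earlier analytical results on its question beyond three candidates.

The second applies the central limit theorem to IC with any number of candidates. This goes back to work on Condorcet winners by Niemi and Weisberg \cite{NW} and May \cite{May}. Recently de Panafieu, Durand, and Perarnau \cite{PDP} expressed the limiting manipulability of IRV as a Gaussian integral, using the covariances of one candidate's first-place totals against different sets of opponents. We begin with a computation of the same kind, made for all candidates along one elimination order.

The third concerns competing Brownian particles, as in the solution of Aldous's ``Up the River'' problem by Tang and Tsai \cite{TT}. Our particle system has a different removal rule, and we use no results from that literature. The general tools we borrow are projection onto a convex cone, the pooling idea of isotonic regression \cite{BBBB}, Pr\'ekopa's theorem \cite{Pre}, and Lindeberg's replacement method (see \cite{Cha}).

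Section \ref{section:prelims} contains the definitions. Section \ref{section:models} describes the two voter models and the Brownian form of the count. Section \ref{section:results} states and proves the main result, Section \ref{section:discussion} interprets it, and Section \ref{section:conclusion} lists open questions. The comparison of IAC with IC is carried out in the Appendix.

\section{Preliminaries}\label{section:prelims}

There are $m\ge3$ candidates and $V$ voters, each of whom ranks all candidates. In each round of IRV a ballot counts for its highest remaining candidate, and the candidate with the smallest total is eliminated. We continue until one candidate remains; stopping at a majority gives the same winner. By \emph{round $k$} we mean the round in which $k$ candidates remain, so the rounds occur in the order $m,m-1,\dots,2$. Ties have vanishing probability in our models and may be broken in any way.

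A \textbf{scoring vector} is a nonconstant vector $s_1\ge\dots\ge s_m$. A ballot gives $s_r$ points to the candidate in position $r$, and candidates are ranked by total points. We always normalize so that
\begin{equation}\label{eq:norm}
\sum_r s_r=0,\qquad \sum_r s_r^2=m-1,
\end{equation}
which does not change this ranking. We measure weakness by three rankings.

\begin{itemize}
\item \textbf{The Borda ranking} uses the scoring vector with equally spaced entries.
\item \textbf{The Bucklin ranking.} The \emph{stopping depth} is the least $r$ such that some candidate is in the top $r$ positions on more than half of the ballots. Candidates are ranked by the number of ballots placing them in these top $r$ positions.
\item \textbf{The last-place ranking} puts candidates with more last-place votes lower. It uses the scoring vector with $s_1=\dots=s_{m-1}$.
\end{itemize}

For $m=3$ the bottom candidates of these rankings are the three kinds of weak candidate treated analytically in \cite{MW}. Given a ranking method and a voter model, let
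\[
P_{m,j}=\lim_{V\to\infty}\PP(\text{the IRV winner is among the $j$ lowest-ranked candidates}).
\]
Table \ref{table:summary} concerns $P_{m,1}$. We write $[k]=\{1,\dots,k\}$, and $\Phi$ for the standard normal distribution function. Logarithms are natural, and sums over rounds run from $2$ to $m$ unless otherwise indicated.

\section{Models}\label{section:models}

\subsection{Description of Models}\label{section:description}

Under the \textbf{IC model} the $V$ ballots are independent and uniformly distributed over the $m!$ rankings. Under the \textbf{IAC model} all vectors of $m!$ nonnegative ballot counts with sum $V$ are equally likely.

Under IC the Bucklin stopping depth is $\lceil m/2\rceil$ with probability tending to one as $V\to\infty$. Smaller depths are excluded by the law of large numbers. At depth $\lceil m/2\rceil$ the average of the candidates' counts is at least $V/2$, so someone has a majority unless all counts are equal. Hence, under IC, we may treat the Bucklin ranking as the ranking by a scoring vector.

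\subsection{A Brownian Model of the Count}

Fix a scoring vector and draw one uniformly random ballot. Let $S_a$ be the number of points it gives candidate $a$. For $i\le k$, let $T_{i,k}$ be the indicator that $i$ is its highest candidate in $[k]$. For $2\le k\le m$ define
\begin{equation}\label{eq:eta}
\eta_k=\frac{k}{k-1}\,\EE[S_1T_{1,k}],\qquad
w_k=\begin{cases}\frac1{k(k+1)},&k<m,\\[2pt] \frac1m,&k=m,\end{cases}\qquad
\psi_k=\frac{\eta_k-\eta_{k+1}}{w_k},
\end{equation}
where $\eta_{m+1}=0$. Then $\sum_{l\ge k}w_l=1/k$ and $\sum_{l\ge k}w_l\psi_l=\eta_k$.

Take standard Brownian motions $W_1,\dots,W_m$ and standard normal variables $\xi_1,\dots,\xi_m$, all independent. Put $\Delta_{a,k}=W_a(1/k)-W_a(1/(k+1))$ for $k<m$, and $\Delta_{a,m}=W_a(1/m)$. Thus $\Var\Delta_{a,k}=w_k$. In the \textbf{particle model}, at each of the times $t=1/m,1/(m-1),\dots,1/2$, the remaining particle $a$ with the smallest $W_a(t)$ is eliminated. The score of particle $a$ is the standard normal variable
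\[
Z_a=\sum_k\psi_k\Delta_{a,k}+\sigma\xi_a,\qquad \sigma^2=1-\sum_k w_k\psi_k^2 .
\]
The pairs $(W_a,Z_a)$ are independent and identically distributed. Let
\[
\cC=\{W_i(1/k)>W_k(1/k)\text{ for all }1\le i<k\le m\}
\]
be the event that the particles are eliminated in the order $m,m-1,\dots,2$.

\begin{proposition}\label{prop:brownian}
For every $m\ge3$ and every scoring vector, $\sigma^2\ge0$. Under IC, as $V\to\infty$, the joint law of the elimination order and the score ranking converges to their joint law in the particle model. In particular,
\begin{equation}\label{eq:P}
P_{m,j}=\PP(Z_1\text{ is among the $j$ smallest of }Z_1,\dots,Z_m\mid\cC).
\end{equation}
\end{proposition}

\begin{proof}
Let $2\le k\le l\le m$, and let $u\in\mathbb R^k$, $v\in\mathbb R^l$ and $x,y\in\mathbb R^m$ each have coordinate sum zero. Write $T_k(u)=\sum_i u_iT_{i,k}$ and $S(x)=\sum_a x_aS_a$. These variables have mean zero. We claim that
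\begin{equation}\label{eq:cov}
\begin{gathered}
\EE[T_k(u)T_l(v)]=\frac1l\sum_{i\le k}u_iv_i,\qquad
\EE[S(x)T_k(u)]=\eta_k\sum_{i\le k}x_iu_i,\\
\EE[S(x)S(y)]=\sum_a x_ay_a .
\end{gathered}
\end{equation}

For the first identity, $\EE[T_{i,k}T_{a,l}]$ is $1/l$ if $a=i$, is $0$ if $a\in[k]\setminus\{i\}$, and does not depend on $i$ if $a>k$. For the second, suppose $a\le k$. Then $\EE[S_aT_{a,k}]=(k-1)\eta_k/k$. Since $\sum_iT_{i,k}=1$ and $\EE S_a=0$, symmetry gives $\EE[S_aT_{i,k}]=-\eta_k/k$ for $i\ne a$. If $a>k$, then $\EE[S_aT_{i,k}]$ does not depend on $i$. For the third, \eqref{eq:norm} gives $\EE S_a^2=1-1/m$ and $\EE[S_aS_b]=-1/m$ for $a\ne b$.

Put $t_k=(T_{1,k}-T_{2,k})/\sqrt2$ and $t_{m+1}=0$. By \eqref{eq:cov}, the variables $t_k-t_{k+1}$ are orthogonal with squared norms $w_k$. Their inner products with the unit vector $(S_1-S_2)/\sqrt2$ are $w_k\psi_k$. Bessel's inequality gives $\sigma^2\ge0$.

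We have $\Cov(W_a(1/k),W_a(1/l))=1/l$ and $\Cov(Z_a,W_a(1/k))=\eta_k$. So \eqref{eq:cov} remains true with $W_i(1/k)$ in place of $T_{i,k}$ and $Z_a$ in place of $S_a$. The elimination order is $m,\dots,2$, with a prescribed score ranking and no ties, exactly when certain differences $T_{i,k}-T_{k,k}$ and $S_a-S_b$ have positive sums over the voters. Each difference has positive variance. By the multivariate central limit theorem, the probability of this event converges to its value in the particle model. Relabeling the candidates handles the other elimination orders and gives \eqref{eq:P}.
\end{proof}

The event $\cC$ has probability only $1/m!$. Even so, conditioning on it has a bounded effect on the scores of the last survivors.

\begin{lemma}\label{lem:moment}
If $|c_k|\le M$ for all $k$, and $1\le A\le m$ is an integer, then
\[
\frac1A\sum_{a\le A}\EE\Big[\Big(\sum_kc_k\Delta_{a,k}\Big)^4\,\Big|\,\cC\Big]\le(9M)^4 .
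\]
\end{lemma}

\begin{proof}
Let $\mathcal E_A$ be the event that particle $1$ is among the last $A$ survivors. It has probability $A/m$ and is determined by the increments $\Delta_{a,k}$ with $k>A$. By symmetry, the left side equals $\EE[(\sum_kc_k\Delta_{1,k})^4\mid\mathcal E_A]$.

For $i\ge1$ let $D_i$ be the part of $\sum_kc_k\Delta_{1,k}$ with $2^i\le k<2^{i+1}$. It is a centered normal variable with variance at most $M^22^{-i}$. Put $A'=\min(m,2^{i+1}A)$. The event $\mathcal E_{A'}$ contains $\mathcal E_A$ and is independent of $D_i$, so
\[
\EE[D_i^4\mid\mathcal E_A]\le\frac{A'}{A}\,\EE D_i^4\le 6M^42^{-i}.
\]
The result follows from Minkowski's inequality, since $6^{1/4}\sum_{i\ge1}2^{-i/4}<9$.
\end{proof}

\section{Analytical Results}\label{section:results}

We first record that the two voter models give nearly the same answers when $m$ is large. The proof is in the Appendix.

\begin{proposition}\label{prop:IAC}
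For the Bucklin ranking, and for the ranking by any scoring vector, the values of $P_{m,j}$ under IAC and IC differ by $O\big(m^88^m(m!)^{-1/8}\big)$. The implied constant is absolute.
\end{proposition}

This error is smaller than every fixed power of $1/m$. We can now state the main result.

\begin{proposition}\label{prop:main}
Assume complete ballots and either the IC or the IAC model. For all sufficiently large $m$ and all $1\le j\le m/2$, the limiting probability $P_{m,j}$ satisfies the following, with absolute implied constants.
\begin{enumerate}
\item For the Borda ranking,
\[
P_{m,j}=\Big(\frac jm\Big)^{\kappa_1}e^{O(\sqrt{\log(m/j)})},\qquad \kappa_1=\frac4{61-6\pi^2}=2.2441\ldots
\]
\item For the Bucklin ranking,
\[
P_{m,j}=\Big(\frac jm\Big)^{\kappa_2}e^{O(\sqrt{\log(m/j)})},\qquad \kappa_2=\frac{47923200}{28943497}=1.6557\ldots
\]
\item For the last-place ranking,
\[
P_{m,j}=\frac jm\Big(1+O\Big(\frac{\log m}{\sqrt m}\Big)\Big).
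\]
\end{enumerate}
\end{proposition}

For (1) and (2) we project the winner's score onto the cone of nonnegative combinations of the differences $W_i(1/k)-W_k(1/k)$, $i<k$. The projection is nonnegative on $\cC$, so a very low score must come from the remainder. The exponent will be the reciprocal of the variance of that remainder. The next proposition gives conditions under which a sequence $(\phi_k)$ describes the projection. Put
\[
\omega_k=\frac{k}{k-1}\,w_k,\qquad\text{so that}\qquad \omega_k=\frac1{k^2-1}\ \ (k<m),\qquad \omega_m=\frac1{m-1}.
\]

\begin{proposition}\label{prop:general}
Fix $M\ge1$, and consider a scoring vector with $\eta_k\ge0$ and $|\psi_k|\le M$ for all $k$. Let $0=\phi_1\le\phi_2\le\dots\le\phi_m\le M$, and for $2\le k\le m$ put
\[
\beta_k=\frac{\phi_k}{k-1},\qquad H_k=\sum_{l\ge k}\omega_l\phi_l,\qquad \delta^2=1-\sum_l\omega_l\phi_l^2 .
\]
Suppose that
\begin{enumerate}[(a)]
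\item $\beta_2\ge\beta_3\ge\dots\ge\beta_m$;
\item $H_k\ge\eta_k$ for all $k$, with equality whenever $\phi_k>\phi_{k-1}$;
\item $\delta^2\ge\frac13$, and $\beta_k\eta_k\le\frac34\delta^2$ for all $k$.
\end{enumerate}
If $m\ge m_0(M)$ and $1\le j\le m/2$, then under IC
\[
\log P_{m,j}=-L/\delta^2+O(\sqrt L),\qquad L=\log(m/j),
\]
where the implied constant depends only on $M$.
\end{proposition}

\begin{proof}
We use \eqref{eq:P}. All constants depend only on $M$. In Steps 3 and 4 we assume $L\ge L_0$ for a sufficiently large constant $L_0$, and write $x=\sqrt{2L}$.

\vskip 2mm
\noindent\textbf{Step 1} Decomposing the winner's score.

Define
\[
Y=\sum_k\Big(\phi_k\Delta_{1,k}-\beta_k\sum_{i=2}^k\Delta_{i,k}\Big),\qquad R=Z_1-Y,
\]
and write $G_{i,k}=W_i(1/k)-W_k(1/k)$ for $i<k$. Let $u^{(k)}\in\mathbb R^m$ have first entry $\phi_k$, entries $2,\dots,k$ equal to $-\beta_k$, and all other entries zero. Put $u^{(1)}=0$. Summation by parts gives
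\[
Y=\sum_k\sum_i\big(u^{(k)}_i-u^{(k-1)}_i\big)W_i(1/k).
\]
The vector $u^{(k)}-u^{(k-1)}$ is supported on $[k]$ and has sum zero. Hence
\begin{equation}\label{eq:Y}
Y=\sum_{k\ge2}(\phi_k-\phi_{k-1})G_{1,k}+\sum_{k\ge3}(\beta_{k-1}-\beta_k)\sum_{i=2}^{k-1}G_{i,k}.
\end{equation}
All coefficients are nonnegative, so $Y\ge0$ and $R\le Z_1$ on $\cC$.

Independence of the increments gives $\Var Y=\sum_k\omega_k\phi_k^2$. Summation by parts and (b) give
\[
\Cov(Z_1,Y)=\sum_k(\phi_k-\phi_{k-1})\eta_k=\sum_k(\phi_k-\phi_{k-1})H_k=\sum_k\omega_k\phi_k^2 .
\]
Therefore
\begin{equation}\label{eq:R1}
\Var R=\Cov(R,Z_1)=\delta^2 .
\end{equation}
Since $w_l(\phi_l+\beta_l)=\omega_l\phi_l$, we also have
\begin{equation}\label{eq:R2}
\Cov(R,G_{1,k})=\eta_k-H_k\le0,\qquad \Cov(R,G_{i,k})=0\quad(2\le i<k).
\end{equation}
For $a\ge2$,
\[
\Cov(R,Z_a)=\sum_{k\ge a}(\eta_k-\eta_{k+1})\beta_k=\beta_a\eta_a-\sum_{k>a}(\beta_{k-1}-\beta_k)\eta_k\le\beta_a\eta_a .
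\]
Now $\beta_a\le2M/a$ and $\eta_a\le M/a$. Together with (c), this gives
\begin{equation}\label{eq:R3}
\Cov(R,Z_a)\le\min\big(\tfrac34\delta^2,\ 2M^2/a^2\big)\qquad(a\ge2).
\end{equation}

\vskip 2mm
\noindent\textbf{Step 2} Controlling the law given $\cC$.

Write
\[
R=\sum_k(\psi_k-\phi_k-\beta_k)\Delta_{1,k}+\sigma\xi_1+U,\qquad U=\sum_k\beta_k\sum_{i\le k}\Delta_{i,k}.
\]
The variables $\xi_a$ and $U$ are uncorrelated with every $G_{i,k}$, and hence independent of $\cC$. Also $\Var U=\sum_k\omega_k\phi_k^2/(k-1)\le1$. Lemma \ref{lem:moment} therefore provides a constant $K$ with
\begin{equation}\label{eq:K}
\EE[\,|R|\mid\cC]\le K,\qquad \EE[\,|Z_1|\mid\cC]\le K,\qquad \sum_{a\le A}\EE[Z_a^4\mid\cC]\le KA\quad(A\le m).
\end{equation}
By exchangeability of the particles, every symmetric function of $Z_1,\dots,Z_m$ is independent of $\cC$.

Let $X$ be the standard normal vector with coordinates $\Delta_{a,k}/\sqrt{w_k}$ and $\xi_a$. We identify events with sets of values of $X$, so that $\cC$ is a convex cone. Write $R=\langle q,X\rangle$, where $|q|^2=\delta^2$. Translating the Gaussian density gives, for every event $\mathcal B$ and real $\lambda$,
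\begin{equation}\label{eq:shift}
\PP(X\in\mathcal B-\lambda q)=\EE\big[\mathbf 1_{\mathcal B}\,e^{\lambda R-\lambda^2\delta^2/2}\big].
\end{equation}

\vskip 2mm
\noindent\textbf{Step 3} Proving the upper bound.

Pr\'ekopa's theorem \cite{Pre} states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. Applied to $\mathbf 1_{\cC}(z)e^{-|z-\lambda q|^2/2}$, it shows that $g(\lambda)=\log\PP(X\in\cC-\lambda q)$ is concave. By \eqref{eq:shift}, $g'(0)=\EE[R\mid\cC]$. The inequality $g(\lambda)\le g(0)+\lambda g'(0)$ then gives
\[
\EE[e^{\lambda R}\mid\cC]\le e^{K|\lambda|+\lambda^2\delta^2/2}.
\]
Put $y=x-1$. Markov's inequality with $\lambda=-(y-K)/\delta^2$ yields
\[
\PP(R\le-y\mid\cC)\le e^{-(y-K)^2/(2\delta^2)}=e^{-L/\delta^2+O(\sqrt L)}.
\]

Let $N$ be the number of scores at most $-y$. Given $\cC$, it is binomial with mean $\mu=m\Phi(-y)$. The usual lower bound on the normal tail gives $\mu\ge cje^x/x$ for an absolute $c>0$. Thus $\mu\ge\max(2j,24L)$ when $L_0$ is large, and Chernoff's bound gives
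\[
\PP(N<j\mid\cC)\le e^{-\mu/8}\le e^{-3L}\le e^{-L/\delta^2}.
\]
If $\cC$ holds, $N\ge j$, and $Z_1$ is among the $j$ smallest scores, then $R\le Z_1\le-y$. Adding the last two estimates proves the upper bound.

\vskip 2mm
\noindent\textbf{Step 4} Proving the lower bound.

Let $\mathcal B$ be the part of $\cC$ on which
\begin{itemize}
\item $|R|\le8K$ and $|Z_1|\le8K$;
\item $Z_a\ge-x/8$ for all $2\le a\le x$;
\item fewer than $j$ scores are below $-x$.
\end{itemize}
By Step 2 and Markov's inequality, given $\cC$ these conditions fail with probabilities at most $1/4$, $Kx(8/x)^4$, and $m\Phi(-x)/j\le1/x$, respectively. So $\PP(\mathcal B\mid\cC)\ge1/2$.

Take $\lambda=(x+8K+2)/\delta^2$ and move a point of $\mathcal B$ by $-\lambda q$. This lowers each linear function of $X$ by $\lambda$ times its covariance with $R$. By \eqref{eq:R2}, the new point is still in $\cC$. By \eqref{eq:R1}, the new score of particle $1$ is at most $-x-2$. By \eqref{eq:R3}, the new score of a particle $2\le a\le x$ is at least
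\[
-x/8-\tfrac34(x+8K+2)\ge-x-1,
\]
and the score of a particle $a>x$ falls by at most $2M^2\lambda/x^2\le1$. Hence any particle that now scores at most $-x-2$, other than particle $1$, previously scored below $-x$. There are fewer than $j$ of these.

So throughout $\mathcal B-\lambda q$, the event $\cC$ holds and $Z_1$ is among the $j$ smallest scores. By \eqref{eq:shift},
\[
P_{m,j}\ge\frac{\PP(X\in\mathcal B-\lambda q)}{\PP(\cC)}\ge\tfrac12\,e^{-8K\lambda-\lambda^2\delta^2/2}=e^{-L/\delta^2+O(\sqrt L)}.
\]

\vskip 2mm
\noindent\textbf{Step 5} Treating $\log2\le L<L_0$.

Here it suffices to bound $P_{m,j}$ below by a positive constant. Let $m\ge e^{L_0}$ and $j'=\lfloor me^{-L_0}\rfloor$. Then $1\le j'\le j$ and $L_0\le\log(m/j')\le L_0+\log2$. Since $P_{m,j}\ge P_{m,j'}$, Step 4 gives such a bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
It is enough to treat IC. Indeed, the stated estimates imply $P_{m,j}\ge m^{-3}$ for large $m$, so Proposition \ref{prop:IAC} transfers them to IAC.

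\vskip 2mm
\noindent\textbf{Proof of (1).} The normalized Borda vector is
\[
s_r=\sqrt{\frac{12}{m(m+1)}}\,\Big(\frac{m+1}2-r\Big).
\]
Given $T_{1,k}=1$, the expected position of candidate $1$ is $(m+1)/(k+1)$. Thus
\[
\eta_k=\frac{\gamma}{k+1},\qquad \gamma=\sqrt{3(m+1)/m}\le2,
\]
and $0\le\psi_k\le\gamma$. Choose $\phi_k=(\eta_k-\eta_{k+1})/\omega_k$, that is,
\[
\phi_k=\gamma\,\frac{k-1}{k+2}\quad(k<m),\qquad \phi_m=\gamma\,\frac{m-1}{m+1}.
\]
This sequence is increasing and bounded by $2$. We have $\beta_k=\gamma/(k+2)$ for $k<m$ and $\beta_m=\beta_{m-1}$, so (a) holds. By telescoping, $H_k=\eta_k$ for every $k$, so (b) holds. Next,
\[
1-\delta^2=\gamma^2\Big(\sum_{k=2}^{m-1}\frac{k-1}{(k+1)(k+2)^2}+\frac{m-1}{(m+1)^2}\Big).
\]
The corresponding infinite series is
\[
\sum_{k=1}^\infty\Big(\frac2{k+2}-\frac2{k+1}+\frac3{(k+2)^2}\Big)=-1+3\Big(\frac{\pi^2}6-\frac54\Big)=\frac{\pi^2}2-\frac{19}4 .
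\]
Hence $\delta^2=(61-6\pi^2)/4+O(1/m)$, with limit $0.4455\ldots$. Since $\beta_k\eta_k\le\gamma^2/12\to1/4$, condition (c) holds for large $m$. Proposition \ref{prop:general} now gives (1), because $L/\delta^2=\kappa_1L+O(1)$ and $L\ge\log2$.

\vskip 2mm
\noindent\textbf{Proof of (2).} Let $r=\lceil m/2\rceil$ and $\alpha=r/m$. By Section \ref{section:description}, we use the vector that gives $c(1-\alpha)$ points in the top $r$ positions and $-c\alpha$ points elsewhere, where
\[
c=\sqrt{\frac{m-1}{m\alpha(1-\alpha)}}=2+O(1/m),\qquad c(1-\alpha)\le1 .
\]
Let $b_k=\binom{m-r}k/\binom mk$ be the probability that no member of $[k]$ is in the top $r$ positions. Then $b_k\le(1-\alpha)^k\le2^{-k}$, and \eqref{eq:eta} gives
\begin{equation}\label{eq:bucklin}
\eta_k=\frac{c(1-\alpha-b_k)}{k-1},\qquad 0\le\eta_k\le\frac1{k-1}.
\end{equation}
The $\psi_k$ are bounded by an absolute constant, since $0\le\psi_m\le2$ and
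\[
\psi_k=c(k+1)\Big(\frac{1-\alpha-kb_k}{k-1}+b_{k+1}\Big)\qquad(k<m).
\]

The choice of $\phi_k$ made in (1) is not increasing here, so we pool the rounds $k\ge7$. Put
\[
\Omega_k=\sum_{l\ge k}\omega_l=\frac{2k-1}{2k(k-1)}+\frac1{2m(m-1)},
\]
and choose
\[
\phi_k=(k^2-1)(\eta_k-\eta_{k+1})\quad(2\le k\le6),\qquad \phi_k=\eta_7/\Omega_7\quad(k\ge7).
\]
For fixed $k$, \eqref{eq:bucklin} gives $\eta_k=(1-2^{1-k})/(k-1)+O(1/m)$. This yields Table \ref{table:bucklin}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccccc}
$k$&2&3&4&5&6&7&8\\
\hline
$\eta_k$&$\frac12$&$\frac38$&$\frac7{24}$&$\frac{15}{64}$&$\frac{31}{160}$&$\frac{21}{128}$&$\frac{127}{896}$\\
$\phi_k$&$\frac38$&$\frac23$&$\frac{55}{64}$&$\frac{39}{40}$&$\frac{133}{128}$&$\frac{441}{416}$&$\frac{441}{416}$\\
$\beta_k$&$\frac38$&$\frac13$&$\frac{55}{192}$&$\frac{39}{160}$&$\frac{133}{640}$&$\frac{147}{832}$&$\frac{63}{416}$
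\end{tabular}
\caption{Values for the Bucklin ranking, each up to $O(1/m)$.}
\label{table:bucklin}
\end{table}

Up to $k=7$ the tabulated $\phi_k$ increase strictly and the tabulated $\beta_k$ decrease strictly. From then on $\phi_k$ is exactly constant. So for large $m$ the sequence $(\phi_k)$ is nondecreasing and bounded, and (a) holds.

By construction $H_k=\eta_k$ for $k\le7$. For $k\ge8$ we have $H_k=\phi_7\Omega_k$, so (b) requires only that $\eta_k/\Omega_k\le\phi_7$. For $k=8$ the ratio tends to $127/120$. For $k\ge9$ it is at most $2k/(2k-1)\le18/17$, by \eqref{eq:bucklin}. Both numbers are less than $441/416$, so (b) holds for large $m$.

Finally, $1-\delta^2=\sum_{k=2}^6\phi_k^2/(k^2-1)+\phi_7\eta_7$. Up to $O(1/m)$ this equals
\[
\frac3{64}+\frac1{18}+\frac{605}{12288}+\frac{507}{12800}+\frac{2527}{81920}+\frac{9261}{53248}=\frac{18979703}{47923200}.
\]
Thus $\delta^2=1/\kappa_2+O(1/m)$, with limit $0.6039\ldots$. Since $\beta_k\eta_k\le\beta_2\to3/8$, condition (c) holds for large $m$. Proposition \ref{prop:general} gives (2).

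\vskip 2mm
\noindent\textbf{Proof of (3).} Now $s_r=m^{-1/2}$ for $r<m$. The highest candidate in $[k]$ is never last when $k\ge2$, so $\eta_k=1/((k-1)\sqrt m)$ and $0\le\psi_k\le3/\sqrt m$. Write $Z_a=D_a+\sigma\xi_a$. Then $D_a$ is a centered normal function of $W_a$ with variance at most $9/(2m)$, and $\sigma\ge1/2$ for $m\ge6$. Outside an event of probability $O(m^{-3})$, every $|D_a|$ is at most $6\sqrt{(\log m)/m}$, and so
\[
|D_a-D_b|/\sigma\le u_0:=24\sqrt{(\log m)/m}\qquad\text{for all }a,b.
\]

Let $p(u)$ be the probability that $\xi_1+u$ is among the $j$ smallest of the numbers $\xi_1+u,\xi_2,\dots,\xi_m$. The winner depends only on the Brownian motions. Conditioning on them gives
\[
p(u_0)-O(m^{-3})\le P_{m,j}\le p(-u_0)+O(m^{-3}).
\]
Let $\mathcal F$ be the event that $\xi_1$ is among the $j$ smallest of $\xi_1,\dots,\xi_m$. Then $\PP(\mathcal F)=j/m$ and $p(u)=\EE[\mathbf 1_{\mathcal F}\,e^{u\xi_1-u^2/2}]$. For $|u|\le u_0$, the region $|\xi_1|>3\sqrt{\log m}$ contributes $O(m^{-3})$ both to this expectation and to $\PP(\mathcal F)$. Elsewhere the exponential is $1+O((\log m)/\sqrt m)$. This proves (3).
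\end{proof}

\section{Discussion}\label{section:discussion}

\subsection{Why do the three rates differ?}

The variable $Y$ is the part of the winner's score that is forced to be nonnegative by the order of elimination. For Borda its meaning is already visible with three candidates.

\begin{example}
Let $m=3$, so that the Borda vector is $(1,0,-1)$. Then $\phi_2=1/2$ and $\phi_3=1$, and \eqref{eq:Y} reads $Y=\frac12(G_{1,2}+G_{1,3})$. This is the average of the winner's final margin and the winner's lead over candidate $3$ in the opening round. The rest of the winner's normalized Borda score is half the margin of $1$ over $3$ on the ballots that rank $2$ first. The count never reads these preferences.
\end{example}

As $m$ grows, $Y$ accounts for about $55\%$ of the variance of the Borda score and about $40\%$ of the variance of the Bucklin score. By contrast, the whole path $W_a$ accounts for only $O(1/m)$ of the variance of the last-place score. The count therefore carries almost no information about who is most often ranked last.

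For Borda all the covariances in \eqref{eq:R2} vanish. The shift in Step 4, which attains the correct exponent, thus makes the winner weak without changing any difference between totals in any round. For Bucklin the shift preserves these differences once at most seven candidates remain, and it increases the winner's lead in earlier rounds.

\subsection{Comparison with plurality}

Under IC, the limiting probability that plurality elects the Borda loser is $(1+o(1))/m$. Indeed, by \eqref{eq:cov} the plurality winner corresponds to the largest $W_a(1/m)$. The score $Z_a$ is the sum of $\psi_mW_a(1/m)$, which has variance $3/(m+1)$, and an independent normal variable. The proof of Proposition \ref{prop:main}(3) applies after conditioning on the values $W_a(1/m)$. So the later rounds of IRV reduce the probability of electing the Borda loser by a factor of $m^{1.2441\ldots+o(1)}$.

\section{Conclusion}\label{section:conclusion}

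For complete ballots and large electorates under IC or IAC, the probability that IRV elects a weakest candidate tends to zero as the field grows, in line with the expectation in \cite{MW}. The rate depends on the notion of weakness. IRV improves on a lottery by a power of $m$ for the Borda and Bucklin losers, while its advantage disappears for the candidate with the most last-place votes.

Several questions remain. Proposition \ref{prop:brownian} is exact for every $m$, but Proposition \ref{prop:main} is asymptotic and does not supply numerical values for small fields such as $m=4$. We have not shown that the probabilities decrease monotonically in $m$, nor found the true size of the factor $e^{O(\sqrt{\log(m/j)})}$. Partial ballots and spatial models, which \cite{MW} studies by simulation, are not covered.

\section*{Appendix: IAC calculations}

\begin{proof}[Proof of Proposition \ref{prop:IAC}]
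Let $n=m!$. In Steps 1 and 2 the ranking is given by a scoring vector.

\vskip 2mm
\noindent\textbf{Step 1} Putting both limits in the same form.

Apart from ties, the IRV winner and the score ranking are determined by the signs of $d\le m^22^m$ sums over the voters. These compare the first-place totals of two candidates within a subset, or the scores of two candidates. Let $f_1,\dots,f_d$ be the corresponding functions of a ballot $\pi$. They have mean zero for a uniform ballot, and we scale them to have variance one. Before scaling, a difference of first-place indicators has absolute value at most $1$ and variance at least $2/m$. A difference of points has absolute value at most $\sqrt{2m}$ and variance $2$. So after scaling, $|f_i|\le\sqrt m$.

Put $\ell_i=n^{-1/2}\sum_\pi f_i(\pi)X_\pi$. There is a function $F:\{0,1\}^d\to\{0,1\}$, the same for both models, such that
\[
P_{m,j}=\EE F(\mathbf 1_{\ell_1>0},\dots,\mathbf 1_{\ell_d>0}).
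\]
For IC the $X_\pi$ are independent standard normal variables, by the central limit theorem. For IAC the vector of ballot shares converges in law to a uniform point of the simplex. This point can be written as $(E_\pi/\sum_{\pi'}E_{\pi'})_\pi$ with independent exponential variables $E_\pi$ of mean one. Since each $f_i$ has mean zero, we may take $X_\pi=E_\pi-1$. In both cases $X_\pi$ has mean $0$, variance $1$, and bounded third absolute moment, and $\PP(\ell_i=0)=0$.

\vskip 2mm
\noindent\textbf{Step 2} Replacing the variables one at a time.

Extend $F$ multilinearly to $[0,1]^d$. The extension takes values in $[0,1]$, and its partial derivatives of order at most three are bounded by $4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $\varepsilon>0$ put
\[
h=F\big(\chi(\ell_1/\varepsilon),\dots,\chi(\ell_d/\varepsilon)\big).
\]
This agrees with the indicator in Step 1 unless some $|\ell_i|<\varepsilon$. The coefficients of $\ell_i$ have squares summing to $1$ and absolute values at most $\sqrt{m/n}$. So the Berry--Esseen theorem gives, in either model,
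\[
|P_{m,j}-\EE h|=O\big(d(\varepsilon+\sqrt{m/n})\big).
\]

By the chain rule, $|\partial^3h/\partial X_\pi^3|=O\big((d\sqrt{m/n}/\varepsilon)^3\big)$. Replace the centered exponential variables by normal variables one at a time, expanding $h$ to second order in the variable being replaced. The first two moments agree, so only the Taylor remainders contribute. The $n$ replacements change $\EE h$ by $O(d^3m^{3/2}\varepsilon^{-3}n^{-1/2})$ in total. With $\varepsilon=n^{-1/8}$, the sum of all errors is $O(m^88^mn^{-1/8})$.

\vskip 2mm
\noindent\textbf{Step 3} Checking the Bucklin stopping depth under IAC.

Let $r=\lceil m/2\rceil$. As in Section \ref{section:description}, the stopping depth is at most $r$ unless all counts at depth $r$ are equal, which has limiting probability zero. If the depth is smaller, then for some candidate $a$,
\[
\sum_\pi\Big(\mathbf 1_{\{\pi\text{ has $a$ in its top $r-1$ positions}\}}-\frac12\Big)E_\pi>0 .
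\]
The sum has mean at most $-n/(2m)$ and variance $n/4$. By Chebyshev's inequality and a union bound over $a$, this has probability at most $m^3/n$. Outside this event the Bucklin ranking is given by the same scoring vector as under IC, and Steps 1 and 2 apply.
\end{proof}

\end{document}
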